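# One Proposal for All Acceptance Rates: A Kraft Inequality for Quasi Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi Rejection Sampling (QRS) lets a user choose between quality and efficiency when sampling from an energy-based model. The proposal distribution, however, is built before that choice is made, and the best proposal depends on the choice. We ask how closely a single mixture of proposals can follow the best available one at all acceptance rates at once.

We answer exactly, for every number of proposals: a list of guarantees can always be met if and only if it satisfies an explicit Kraft-type inequality. The guarantees that hold for families of any size are attained by minimizing one convex objective, a weighted area under the trade-off curve. With uniform weights this area is the KL-divergence, which proves minimax optimal for additive error. For relative error it is far from optimal. Staying within twice the best error, down to error $\delta$, takes about $0.48\ln(1/\delta)$ times as many draws, whereas training with KL or any other regular $f$-divergence can take $1/(7\delta)$ times as many. For conditional targets the gap disappears, and KL is essentially optimal at every error level.

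## 1 Introduction

Eikema et al. (2021) introduced QRS to sample approximately from a discrete energy-based model (EBM) using a global proposal. Its parameter $\beta$ traces a curve of total variation distance (TVD) against acceptance rate. They plot this curve for several prompted language models, and for a model trained with Distributional Policy Gradients (DPG; Parshakova et al., 2019; Khalifa et al., 2021), which minimizes the KL-divergence from the target.

Such curves can cross. A proposal that covers the bulk of the target is best at high acceptance rates, while one that reaches the tails is best at low rates. If the rate is known, one can train for it (Verine et al., 2024). But much of the appeal of QRS is that $\beta$ can be chosen afterwards. This raises our question: **what is the price of building the proposal before choosing $\beta$, and which training objective pays the least?**

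We allow mixtures of the available proposals, since mixtures can still be sampled and scored. **Our results are the following:**

- We give a **necessary and sufficient condition** for a list of guarantees to be attainable with $K$ proposals.
- We show that minimizing a **weighted area under the trade-off curve** attains every list that is attainable for all $K$. We also give a diagnostic that applies to any proposal, however it was trained.
- For **additive error**, the KL-optimal mixture with $c$ times more draws is within $1/(4c)$ of every competitor. No method does better when $2c$ is an integer.
- For **relative error**, we determine the optimal overhead to within an additive 1, and show that $f$-divergence training is **exponentially worse**.
- For **conditional targets**, KL is optimal at error level $\delta$ up to a factor $1-\delta$.

The paper is theoretical. Proofs are in the appendices.

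## 2 Formal Approach

Let $p$ be the normalized target on a countable space $X$. We are given proposals $q_1,\dots,q_K$ with arbitrary supports, and $\mathcal Q$ denotes the set of their mixtures.

### 2.1 Trade-off curves

QRS with proposal $q$ outputs $p_\beta=\min(p,\beta q)/Z_\beta$ at acceptance rate $Z_\beta/\beta$, where $Z_\beta\le1$ is the normalizer. Its expected number of draws per sample is $t=\beta/Z_\beta$. Since $p_\beta=\min(p/Z_\beta,\,tq)$, its TVD from $p$ equals

$$
\mathcal E_q(t)\doteq\sum_x\big(p(x)-tq(x)\big)_+=\max_{B\subseteq X}\big[p(B)-t\,q(B)\big].\tag{1}
$$

No sampler that returns one of its draws from $q$ does better with $t$ draws on average (Flamich and Wells, 2024, Proposition A.2). For $1\le t\le1/q(\operatorname{Supp}p)$, the error (1) is attained by accepting every draw in $\operatorname{Supp}p$ together with some draws outside it. So $\mathcal E_q(t)$ is achievable for all $t\ge1$.

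We also use the inverse curve, the **cost** of reaching error $v$:

$$
C_q(v)\doteq\inf\{t\ge0:\mathcal E_q(t)\le v\}\in[0,\infty].
$$

A **guarantee** is a triple $(\delta,h,c)$ with $0\le\delta<1$, $h\ge\delta$ and $c\ge1$. A proposal $q$ *meets* it if, for all $q'\in\mathcal Q$ and $t\ge1$,

$$
\mathcal E_{q'}(t)\le\delta\quad\Longrightarrow\quad\mathcal E_q(ct)\le h.
$$

In words, whenever some mixture reaches error $\delta$, the proposal $q$ reaches error $h$ with at most $c$ times as many draws. We call $c$ the *overhead*.

A **specification** $\mathcal S$ is any set of guarantees. It is *attainable with $K$ proposals* if, for every $X$, $p$ and $q_1,\dots,q_K$, a single $q\in\mathcal Q$ meets all of them.

### 2.2 The area under the curve

Let $\Phi$ be a probability measure on $[0,1)$, expressing how much each error level matters. Let $\bar q$ be the uniform mixture, and let $V=\{v\in[0,1):C_{\bar q}(v)<\infty\}$ be the set of reachable errors. Define

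$$
J_\Phi(q)\doteq\int_V\ln\frac{C_q(v)}{C_{\bar q}(v)}\,d\Phi(v).\tag{2}
$$

The denominator does not depend on $q$ and only keeps the integral well defined. Thus $J_\Phi$ is a weighted area under the curve, with the acceptance rate on a logarithmic axis. It is convex and has a minimizer on $\mathcal Q$ (Appendix A).

Uniform weights give the DPG objective. Suppose that $q$ covers the support of $p$, and put $w=p/q$. Then $-\mathcal E_q'(t)=q(w>t)$ almost everywhere, so

$$
\int_0^1\ln C_q(v)\,dv=\int_0^\infty q(w>t)\ln t\,dt=\mathbb E_q[w\ln w-w]=D_{\rm KL}(p,q)-1.\tag{3}
$$

### 2.3 Formal properties

A **chain** of length $n$ in $\mathcal S$ is a sequence of guarantees $(\delta_k,h_k,c_k)\in\mathcal S$ with $\delta_1>\dots>\delta_n$. We set $\delta_0=1$.

**Main Theorem.** *Let $\mathcal S$ be a specification.*

**(a)** *$\mathcal S$ is attainable with $K$ proposals if and only if every chain of length $n\le K$ satisfies*

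$$
\sum_{k=1}^n\frac1{c_k}\cdot\frac{(\delta_{k-1}-h_k)_+}{\delta_{k-1}-\delta_k}\le1.\tag{4}
$$

**(b)** *Inequality (4) holds for chains of all lengths if and only if some probability measure $\Phi$ on $[0,1)$ satisfies*

$$
\Phi\big([\delta,u)\big)\ge\frac{u-h}{c\,(u-\delta)}\qquad\text{for all }(\delta,h,c)\in\mathcal S\text{ and }u\in(h,1].\tag{5}
$$

**(c)** *If $\Phi$ satisfies (5), then for every target and every finite family of proposals, each minimizer of $J_\Phi$ meets all of $\mathcal S$.*

Without slack ($h_k=\delta_k$), condition (4) reads $\sum_k1/c_k\le1$, which is Kraft's inequality with the overheads in the role of $2^{\text{length}}$. Slack discounts each term by an amount that depends on the previous error level.

The measure $\Phi$ depends only on $\mathcal S$. The objective can therefore be fixed before seeing the target or the proposals.

### 2.4 Practical implications: a diagnostic

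A trained network need not minimize anything over a convex set, but it can still be assessed. Suppose that $q$ covers the support of $p$. For $v\in(0,1)$, let

$$
B_v\doteq\{x:p(x)>C_q(v)\,q(x)\}
$$

be the set that the sampler under-represents when run at error $v$.

**Proposition 1.** *Let $\Phi$ satisfy (5), with $\Phi(\{0\})=0$. For any distribution $q'$, put*

$$
G(q')\doteq\int\frac{q'(B_v)}{q(B_v)}\,d\Phi(v).
$$

*Then $C_q(h)\le c\,G(q')\,C_{q'}(\delta)$ for every $(\delta,h,c)\in\mathcal S$ with $h<1$ and $C_{q'}(\delta)<\infty$.*

Since $G$ is linear, the single number $\max_kG(q_k)$ compares $q$ with all mixtures at all error levels in $\mathcal S$. It can be estimated by importance sampling, with the usual caveats of that method. For uniform $\Phi$, the substitution used in (3) gives $G(q')=\mathbb E_p[q'/q]$.

The sets $B_v$ also describe how to train. We have $\ln C_q(v)=\max_B[\ln(p(B)-v)-\ln q(B)]$, where $B$ ranges over sets with $p(B)>v$, and $B_v$ attains the maximum. A stochastic subgradient step therefore draws $v\sim\Phi$ and increases $\ln q(B_v)$.

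## 3 Applications

### 3.1 Two prompts

Let $p$ be uniform on two outputs, and let $\theta$ be small. One prompt gives probability $\theta/2$ to the first output and none to the second. Another gives $\theta^2/2$ to each. Both waste their remaining mass outside the target.

The first prompt reaches TVD $1/2$ at acceptance rate $\theta$, and the second reaches TVD $0$ at rate $\theta^2$. A mixture with weights $(\lambda,1-\lambda)$ exceeds these errors by $(1-\lambda)/2$ and $\lambda/2$, up to $O(\theta)$. So every mixture loses about $1/4$ at one of the two rates.

This is the worst possible example at equal acceptance rates, as the next result shows.

### 3.2 Additive error: KL is minimax

**Corollary 2.** *Let $c\ge1$.*

1. *The smallest $\varepsilon\ge0$ for which $\{(\delta,\delta+\varepsilon,c):0\le\delta<1\}$ is attainable with $K$ proposals is*
$$
\max_{1\le n\le K}\frac{(n-c)_+}{n^2}.
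$$
*This equals $1/(4c)$ when $2c$ is an integer and $K\ge2c$.*

2. *If $q$ minimizes $D_{\rm KL}(p,\cdot)$ over $\mathcal Q$ and the minimum is finite, then for all $c,t\ge1$,*
$$
\mathcal E_q(ct)\le\min_{q'\in\mathcal Q}\mathcal E_{q'}(t)+\frac1{4c}.
$$

One proposal is thus minimax for all half-integer overheads $c\le K/2$ simultaneously. This justifies the DPG objective in terms of the curve on which its output is evaluated.

### 3.3 Relative error: no regular $f$-divergence is adequate

An additive guarantee is weak when the achievable error is already small. Suppose instead that we want to stay within twice the best error. Define

$$
\gamma\doteq\max_{\rho>2}\frac{\rho-2}{(\rho-1)\ln\rho}\approx0.4815.
$$

**Corollary 3.**

1. *Let $0<\delta_{\min}<1$. The specification $\{(\delta,2\delta,c):\delta_{\min}\le\delta<1\}$ is attainable for all $K$ when $c\ge\max\{1,\gamma\ln(1/\delta_{\min})\}$. It is met by minimizing $J_\Phi$ with $d\Phi\propto dv/v$ on $[\delta_{\min},1)$. It is not attainable for all $K$ when $c<\gamma\ln(1/\delta_{\min})-1$.*

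2. *Let $c(\delta)$ be nonincreasing. The specification $\{(\delta,2\delta,c(\delta)):0<\delta<1\}$ is attainable for all $K$ if $\sum_{j\ge1}1/c(2^{-j})\le1$, and only if $\sum_{j\ge1}1/c(4^{-j})\le3/2$.*

So an overhead of order $\ln^{1+\epsilon}(1/\delta)$ is possible at all levels at once, but one of order $\ln(1/\delta)$ is not.

For KL, Corollary 2 only gives overhead $1/(4\delta)$. One might hope to fix this by changing the divergence, as in $f$-DPG (Go et al., 2023). Call $D_f(p,q)=\sum_xq(x)f(p(x)/q(x))$ *regular* if $f$ is strictly convex, differentiable on $(0,\infty)$, and has a finite limit at $0$. This covers KL, Hellinger, Jensen–Shannon and $\chi^2$. Up to monotone transformations, it also covers the Rényi divergences of all finite positive orders.

**Theorem 4.** *For every regular $f$-divergence and every $\delta\in(0,1/7]$, there are a target and two proposals whose $D_f$-optimal mixture fails the guarantee $(\delta,2\delta,1/(7\delta))$.*

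At $\delta=10^{-4}$, every regular $f$-divergence can incur an overhead above $1400$. The log-weighted area has overhead below $4.5$, for any number of proposals and at all larger error levels too.

The obstacle is that an $f$-divergence weights an output by the *value* of its importance ratio. The area objective weights it by its *position* along the trade-off curve.

### 3.4 Conditional targets: KL is optimal again

In the paraphrasing experiment of Eikema et al., the target depends on an input $y$, and so can the acceptance rate.

Let $y$ follow a distribution $\pi$ on a finite set, with targets $p(\cdot\mid y)$ and proposals $q_k(\cdot\mid y)$. The mixture weights are shared across inputs. For budgets $\mathbf t=(t_y)$ with $t_y\ge1$, let $\bar{\mathcal E}_q(\mathbf t)$ be the $\pi$-average of the errors $\mathcal E_{q(\cdot\mid y)}(t_y)$.

**Theorem 5.** *Suppose that $q$ minimizes the average KL-divergence over $\mathcal Q$ and that the minimum is finite. Then for all $q'\in\mathcal Q$, $c\ge1$ and $\mathbf t$,*

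$$
\bar{\mathcal E}_q(c\mathbf t)\le\bar{\mathcal E}_{q'}(\mathbf t)+\frac1{4c}.
$$

*Conversely, let $\delta\in[0,1)$ and $\eta>0$, and let $2c\ge2$ be an integer. There is an instance in which, for every mixture $q$, some $q'$ and $\mathbf t$ satisfy*

$$
\bar{\mathcal E}_{q'}(\mathbf t)=\delta,\qquad\bar{\mathcal E}_q(c\mathbf t)\ge\delta+\frac{1-\delta}{4c}-\eta .
$$

With input-dependent budgets, an overhead of order $1/\delta$ is therefore unavoidable for relative error, even when only one error level matters.

## 4 Related Work

For a *fixed* proposal, the curve (1) is well understood. Block and Polyanskiy (2023) use it to bound the sample complexity of approximate rejection sampling, and Flamich and Wells (2024) prove the optimality of truncation. Shin et al. (2026) remove the need to choose the threshold. Our question concerns the proposal, which must be chosen even when the threshold need not be.

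On the training side, Verine et al. (2024) optimize a generator for one prescribed rejection budget. Chen et al. (2025) give statistical guarantees on the tail of $p/q$ under maximum likelihood and under selection rules aimed at that tail. He and Owen (2014) optimize mixture weights for the variance of importance sampling.

The closest mathematical work is on simultaneous optimization through approximate majorization (Kleinberg et al., 2001; Goel and Meyerson, 2006). Its basic device is to mix the optimal solutions for a grid of scales. In our setting this gives overheads $\lceil1/\varepsilon\rceil$ and $\lceil\log_2(1/\delta_{\min})\rceil$, so the orders of growth of the upper bounds in Corollaries 2 and 3 can be obtained that way.

Those grid bounds lose factors of about 4 and 3, and they require solving one problem per scale. The Main Theorem gives the exact boundary for every specification and every $K$, and reaches the $K$-independent boundary with one convex objective. We know of no earlier version of it, of Theorem 4, or of the lower bound in Theorem 5.

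Two ingredients are classical. Identity (3) is a form of the integral representation of KL (Sason and Verdú, 2016). The inequality $\mathbb E_p[q'/q]\le1$ at a KL minimizer is the competitive optimality property of Bell and Cover (1980) and Li (1999). The $1/(4c)$ upper bounds are short consequences of it, and our contribution there is their optimality.

## 5 Conclusions

The price of building a proposal before choosing $\beta$ is given exactly by inequality (4). KL training pays the minimum for additive error, and essentially the minimum for conditional targets. For high-accuracy sampling from one target it can be exponentially suboptimal, and reweighting the area under the trade-off curve repairs this.

These are worst-case statements, and the hard instances use widely separated acceptance rates. We count draws, whereas scoring a mixture also requires evaluating each of its components. Whether the log-weighted objective helps when training neural proposals remains an empirical question.

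## A Main Theorem: proof

### Preliminaries

The definitions of $\mathcal E_q$ and $C_q$ extend to any finite measure $q$. By (1), for finite $t$,

$$
C_q(v)\le t\iff t\,q(B)\ge p(B)-v\ \text{ for all }B.\tag{6}
$$

Hence $C_q(v)=\sup_B(p(B)-v)_+/q(B)$, with $0/0=0$. This function of $v$ is convex, nonincreasing and lower semicontinuous. It is positive on $[0,1)$ and vanishes at $1$.

For $v<1$, put

$$
g_q(v)\doteq\frac1{C_q(v)}=\inf_{B:\,p(B)>v}\frac{q(B)}{p(B)-v}.
$$

As a function of $q$, this is concave, nondecreasing and positively homogeneous. It is upper semicontinuous in the mixture weights.

Every $q\in\mathcal Q$ satisfies $q\le K\bar q$, so the integrand of (2) is at least $-\ln K$. It follows that $J_\Phi$ is convex and, by Fatou's lemma, lower semicontinuous. It therefore has a minimizer $q$, and $-\ln K\le J_\Phi(q)\le J_\Phi(\bar q)=0$. In particular, $C_q(v)<\infty$ for $\Phi$-almost every $v\in V$.

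Guarantees with $h\ge1$ hold trivially. Fix one with $h<1$, and fix a distribution $q$. Write $C=C_q$. Where $C$ is finite, let $D(v)\in[0,\infty]$ be minus its right derivative. For $v\ge\delta$, define

$$
T(v)\doteq C(v)+(v-\delta)D(v),\qquad\text{with }0\cdot\infty=0 .
$$

This is the value at $\delta$ of the tangent to $C$ at $v$. The two lemmas below bound its $\Phi$-average from each side.

**Lemma A.1.** *Suppose that $\Phi$ satisfies (5) for $(\delta,h,c)$, and that $C(v)<\infty$ for $\Phi$-almost every $v\in[\delta,1)$. Then*

$$
C(h)\le c\int_{[\delta,1)}T\,d\Phi .
$$

*Proof.* Let $v_0=\inf\{v:C(v)<\infty\}$. By (5), $\Phi([\delta,u))>0$ for every $u\in(h,1]$, so $v_0\le h$.

On $(v_0,1)$, the function $D$ is nonincreasing and right-continuous. So there is a measure $\nu$ on $(v_0,1]$ with $D(v)=\nu((v,1])$. Convexity and $C(1)=0$ give $C(v)\to0$ as $v\uparrow1$, and therefore

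$$
C(v)=\int(u-v)_+\,d\nu(u).
$$

This also holds at $v_0$, by lower semicontinuity and monotone convergence. Consequently, for $\Phi$-almost every $v\in[\delta,1)$,

$$
T(v)=\int_{u>v}(u-\delta)\,d\nu(u).
$$

Tonelli's theorem and (5) now give

$$
\int_{[\delta,1)}T\,d\Phi=\int_{u>\delta}(u-\delta)\,\Phi([\delta,u))\,d\nu(u)\ge\frac1c\int(u-h)_+\,d\nu(u)=\frac{C(h)}c.\qquad\blacksquare
$$

**Lemma A.2.** *Suppose that $q$ minimizes $J_\Phi$, and that $\mathcal E_{q'}(t)\le\delta$ for some $q'\in\mathcal Q$ and $t>0$. Then $C(v)<\infty$ for $\Phi$-almost every $v\in[\delta,1)$, and*

$$
\int_{[\delta,1)}T\,d\Phi\le t .
$$

*Proof.* Since $q'\le K\bar q$, we have $[\delta,1)\subseteq V$. This gives the first claim.

Put $F_v(s)=g_{q+sq'}(v)$ for $s\ge0$. This function is concave and nondecreasing. We first show that, for $v\in[\delta,1)$ with $C(v)<\infty$,

$$
\frac{F_v'(0+)}{F_v(0)}\ge\frac{T(v)}t.\tag{7}
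$$

Suppose that $v>\delta$, and take $v'\in(v,1)$. By (6), every set $B$ satisfies

$$
q(B)+s\,q'(B)\ge\frac{p(B)-v'}{C(v')}+\frac st\,\big(p(B)-\delta\big).
$$

Choose $s=\dfrac{t\,(v'-v)}{(v-\delta)\,C(v')}$. The right side then equals $\big(1/C(v')+s/t\big)\big(p(B)-v\big)$, so $F_v(s)\ge1/C(v')+s/t$. By concavity,

$$
F_v'(0+)\ge\frac{F_v(s)-F_v(0)}s\ge\frac1t\left[1+\frac{v-\delta}{C(v)}\cdot\frac{C(v)-C(v')}{v'-v}\right].
$$

Multiplying by $C(v)=1/F_v(0)$ and letting $v'\downarrow v$ gives (7).

If $v=\delta$, the same inequality for sets, with $v'=\delta$, gives $F_\delta(s)\ge F_\delta(0)+s/t$ for all $s$. This is again (7).

Now use optimality. The distribution $(q+sq')/(1+s)$ lies in $\mathcal Q$, so by homogeneity of $g$,

$$
\int_V\ln\frac{F_v(s)}{F_v(0)}\,d\Phi(v)\le\Phi(V)\ln(1+s)\le s .
$$

The integrand is nonnegative. Divide by $s$, let $s\downarrow0$, and apply Fatou's lemma and (7). $\blacksquare$

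### Part (c)

If $\mathcal E_{q'}(t)\le\delta$, the two lemmas give $C_q(h)\le ct$. By (6), this means $\mathcal E_q(ct)\le h$. $\blacksquare$

### Part (b)

Suppose that (5) holds. The $k$-th term of (4) is at most $\Phi([\delta_k,\delta_{k-1}))$, and these intervals are disjoint. This proves (4).

Conversely, suppose that (4) holds for all chains. For $u\in[0,1]$, let $H(u)$ be the supremum of the sum in (4) over chains with $\delta_1<u$, computed with $\delta_0=u$. The empty chain counts as $0$. Then $H(0)=0$ and $H(1)\le1$.

For a fixed chain, only the first term depends on $u$. Because $h_1\ge\delta_1$, that term is continuous and nondecreasing on $(\delta_1,1]$. Hence $H$ is nondecreasing and left-continuous, and some measure $\Phi$ on $[0,1)$ has $\Phi([0,u))=H(u)$.

Take $(\delta,h,c)\in\mathcal S$ and $u\in(h,1]$. Placing this guarantee in front of any chain that starts below $\delta$ shows that

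$$
H(u)\ge\frac{u-h}{c\,(u-\delta)}+H(\delta),
$$

which is (5). Finally, add mass $1-H(1)$ anywhere to obtain a probability measure. $\blacksquare$

### Part (a): necessity

Take a chain of length $n\le K$ and $\theta\in(0,1)$. On $X=\{0,\dots,n+1\}$, define

$$
p(0)=0,\qquad p(j)=\delta_{j-1}-\delta_j\quad(1\le j\le n),\qquad p(n+1)=\delta_n .
$$

For $k\le n$, let $q_k$ equal $\theta^kp$ on $\{1,\dots,k\}$, with its remaining mass on $0$. Repeat a proposal if $n<K$. Then $\mathcal E_{q_k}(\theta^{-k})=\delta_k$.

Suppose that $q=\sum_j\lambda_jq_j$ meets the guarantees in the chain. The set $B=\{k,\dots,n+1\}$ satisfies

$$
p(B)=\delta_{k-1},\qquad q(B)\le\lambda_k\theta^k(\delta_{k-1}-\delta_k)+\theta^{k+1}.
$$

By (1),

$$
h_k\ge\mathcal E_q(c_k\theta^{-k})\ge\delta_{k-1}-c_k\lambda_k(\delta_{k-1}-\delta_k)-c_k\theta .
$$

Thus

$$
\lambda_k\ge\frac{(\delta_{k-1}-h_k-c_k\theta)_+}{c_k(\delta_{k-1}-\delta_k)}.
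$$

Summing over $k$ and letting $\theta\to0$ gives (4). $\blacksquare$

### Part (a): sufficiency

Fix $p$ and $q_1,\dots,q_K$. By (1), each $\mathcal E_q(ct)$ is a supremum of affine functions of the mixture weights. So the weights that meet a given guarantee form a compact convex subset of the $(K-1)$-dimensional simplex.

Any $K$ or fewer guarantees from $\mathcal S$ form a specification whose chains have length at most $K$. By hypothesis these chains satisfy (4), so parts (b) and (c) provide a mixture meeting those guarantees.

Helly's theorem states that a family of compact convex sets in $\mathbb R^{K-1}$ has a common point whenever every $K$ or fewer of them do. Hence one mixture meets all of $\mathcal S$. $\blacksquare$

## B Remaining proofs

**Proposition 1.** Since $q$ covers $p$, the curve $\mathcal E_q$ is continuous and tends to $0$. So for $v\in(0,1)$, the cost $C(v)$ is finite and

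$$
p(B_v)-C(v)\,q(B_v)=v .
$$

In particular $q(B_v)>0$. Applying (6) to $B_v$ gives $C(v')\ge C(v)-(v'-v)/q(B_v)$ for $v'>v$, so $D(v)\le1/q(B_v)$.

Let $t=C_{q'}(\delta)$. For $v\ge\delta$, (6) gives

$$
t\,\frac{q'(B_v)}{q(B_v)}\ge\frac{p(B_v)-\delta}{q(B_v)}=C(v)+\frac{v-\delta}{q(B_v)}\ge T(v).
$$

Integrate over $[\delta,1)$ and apply Lemma A.1. $\blacksquare$

**Corollary 2.** Put $\Delta_k=\delta_{k-1}-\delta_k$, so that $\sum_k\Delta_k\le1$. The sum in (4) is $c^{-1}\sum_k(1-\varepsilon/\Delta_k)_+$.

Suppose that exactly $n$ of its terms are positive. By Cauchy–Schwarz, $\sum1/\Delta_k\ge n^2$ over those terms, so the sum is at most $(n-\varepsilon n^2)/c$. The chain $\delta_k=1-k/n$ attains the positive part of this value. Hence (4) holds for all chains of length at most $K$ exactly when $\varepsilon\ge(n-c)/n^2$ for all $n\le K$. The function $(n-c)/n^2$ peaks at $n=2c$, with value $1/(4c)$.

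For the second claim, take $\Phi$ uniform and $h=\delta+1/(4c)$. With $z=u-\delta$, condition (5) becomes $cz^2-z+1/(4c)\ge0$, which always holds. By (3), the minimizers of $J_\Phi$ are those of KL, so part (c) applies. $\blacksquare$

**Corollary 3.** For the log-uniform measure and $\rho=u/\delta$, condition (5) reads

$$
\frac{\ln\rho}{\ln(1/\delta_{\min})}\ge\frac{\rho-2}{c\,(\rho-1)}.
$$

This holds when $c\ge\gamma\ln(1/\delta_{\min})$.

For the converse, let $\rho$ attain $\gamma$. Take the chain $\delta_k=\rho^{-k}$ of length $n=\lfloor\ln(1/\delta_{\min})/\ln\rho\rfloor$. Then (4) gives

$$
c\ge n\,\frac{\rho-2}{\rho-1}\ge\gamma\ln(1/\delta_{\min})-1 .
$$

For the second claim, a positive term in (4) requires $\delta_k<\delta_{k-1}/2$. The corresponding values $\delta_k$ therefore lie in distinct intervals $[2^{-j-1},2^{-j})$ with $j\ge1$, and each such term is at most $1/c(2^{-j})$. This proves sufficiency. The chains $\delta_k=4^{-k}$ have terms $2/(3c(4^{-k}))$, which proves necessity. $\blacksquare$

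**Theorem 4.** Put $\psi(z)=z\big(f(1/z)-f(0)\big)$, extended to $0$ by its limit. Then

$$
D_f(p,q)=f(0)+\mathbb E_p\,\psi(q/p),
$$

and $\psi$ is strictly convex with $\psi'<0$. Let $m(z)=z\,|\psi'(z)|>0$.

We use $X=\{0,1,2\}$ and $p=(0,\,1-u,\,u)$. For $i=1,2$, the proposal $q_i$ puts mass $x_i\,p(i)$ on $i$ and the rest on $0$. Up to a constant, the mixture $(1-\lambda)q_1+\lambda q_2$ has loss

$$
\ell(\lambda)=(1-u)\,\psi\big((1-\lambda)x_1\big)+u\,\psi(\lambda x_2).
$$

This is strictly convex in $\lambda$.

*Case 1: $m(z)\to\infty$ as $z\to0$.* Take $u=\delta$, $x_1=1$ and $x_2=\theta$. Then $\mathcal E_{q_1}(1)=\delta$. For fixed $\lambda\in(0,1)$,

$$
\ell'(\lambda)\le(1-\delta)\,|\psi'(1-\lambda)|-\delta\,m(\theta),
$$

which is negative for small $\theta$. So the optimal $\lambda$ tends to $1$ as $\theta\to0$, and the optimal mixture has $q(\{1,2\})\to0$. By (6), $C_q(2\delta)\ge(1-2\delta)/q(\{1,2\})\to\infty$.

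*Case 2: $L=\liminf_{z\to0}m(z)<\infty$.* Fix a small $\theta>0$. Choose $z_1\le\theta$ with $(1+\theta)\,m(z_1)>L$. Then choose $z_2\le\theta z_1$ with $m(z_2)\le(1+\theta)\,m(z_1)$. Set

$$
u=3\delta,\qquad\bar m=(1-u)\,m(z_1)+u\,m(z_2),\qquad\lambda=\frac{u\,m(z_2)}{\bar m}\le(1+\theta)u,
$$

and take $x_1=z_1/(1-\lambda)$ and $x_2=z_2/\lambda$.

These define valid proposals for small $\theta$, because

$$
x_i\,p(i)=\frac{\bar m}{|\psi'(z_i)|}\le\frac{\bar m}{|\psi'(z_1)|}\le(1+\theta)\theta .
$$

The same identity gives $\ell'(\lambda)=\bar m-\bar m=0$. So this $\lambda$ defines the optimal mixture $q$, and $q(2)=3\delta z_2$. Taking $B=\{2\}$ in (6) gives

$$
C_q(2\delta)\ge\frac1{3z_2}.
$$

On the other hand, let $t=1/x_1+2/(3x_2)$, which is at least $1$ for small $\theta$. The mixture $q'$ defined by $tq'=q_1/x_1+2q_2/(3x_2)$ has $\mathcal E_{q'}(t)=u/3=\delta$. Moreover,

$$
t=\frac{1-\lambda}{z_1}+\frac{2\lambda}{3z_2}\le\frac{\theta+2\delta(1+\theta)}{z_2}.
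$$

Hence $C_q(2\delta)/t\ge1/\big(3\theta+6\delta(1+\theta)\big)$, which exceeds $1/(7\delta)$ for small $\theta$. $\blacksquare$

**Theorem 5.** Let $\mathbb E$ denote expectation over $y\sim\pi$ and $x\sim p(\cdot\mid y)$. Comparing $q$ with $(q+sq')/(1+s)$ gives

$$
\mathbb E\ln(1+s\,q'/q)\le\ln(1+s).
$$

Dividing by $s$ and applying Fatou's lemma gives $\mathbb E[q'/q]\le1$.

For $a>0$ and $b\ge0$, put $z=\min(b,1)$. Since $z\le ca+z^2/(4ca)$ and $z^2\le b$,

$$
(1-ca)_+-(1-b)_+\le(z-ca)_+\le\frac b{4ca}.
$$

Apply this with $a=t_y\,q/p$ and $b=t_y\,q'/p$. The budgets cancel on the right, and taking expectations proves the upper bound.

For the lower bound, take $n=2c$ equally likely inputs and $n$ proposals. Each input has the target $(0,\,1-\delta,\,\delta)$ on $\{0,1,2\}$. Let $q_k(1\mid y)$ equal $\theta(1-\delta)$ if $y=k$, and $\theta^2(1-\delta)$ otherwise, with the remaining mass on $0$.

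Every mixture has some weight $\lambda_k\le1/n$. For that $k$, set $t_k=\theta^{-1}$ and $t_y=\theta^{-2}$ for $y\ne k$. Then $q_k$ has error $\delta$ on every input.

With budgets $c\mathbf t$, the mixture has error at least $\delta$ on every input. On input $k$, its error is at least

$$
\delta+(1-\delta)\big(1-c\lambda_k-c\theta\big)\ge\delta+(1-\delta)\left(\tfrac12-c\theta\right).
$$

Its average error is therefore at least $\delta+(1-\delta)/(4c)-\theta/2$. Taking $\theta\le\min(2\eta,1/2)$ completes the proof. $\blacksquare$
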